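# How Much Damping Does Long Memory Cost? Sharp Thresholds for Log-time Momentum on Bursty Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-time momentum needs a damping schedule $\alpha(t)\asymp t^{1-\kappa}$, and a smaller $\kappa$ means faster training. How small can $\kappa$ be? Ferbach et al. (2026) give two answers and leave their relation open. A covariance spectrum $j^{-2\rho}$ requires $\kappa\ge1/(2\rho)$. A heuristic about the long memory of language, with exponent $\beta$, suggests $\kappa\ge\beta$.

We answer the question in a model with both effects. It is noiseless Gaussian least squares with a power-law spectrum ($\rho>1/2$) and a hard power-law target. Gradients arrive in bursts, so that their frequency over $n$ steps has variance of order $n^{\beta-1}$. We analyze discrete-time Dana, which is ADana without second-moment normalization and weight decay, at a small constant learning rate. The loss is averaged over the Gaussian samples and over the second half of the stream.

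The expected loss has critical exponent $\max\{1/(2\rho),\beta\}$, which reconciles the two predictions. On almost every arrival sequence, however, the critical exponent is only $\max\{1/(2\rho),\beta/(2-\beta)\}$. Above each threshold the corresponding loss has the full accelerated exponent, and below it the loss grows at least like $\exp(T^c)$.

## 1 Introduction

Momentum can change the exponent of a scaling law when its memory grows with training time. The ADana optimizer of Ferbach et al. (2026) is built on this effect, and its core is the following recursion.

> **Algorithm 1: Dana.** Start from $\theta_0=m_0=0$, and let $g_t$ be the stochastic gradient at $\theta_t$.
>
> $$m_{t+1}=\frac{t}{t+\delta}m_t+\frac{\delta}{t+\delta}g_t,\qquad \theta_{t+1}=\theta_t-\gamma\big(g_t+\alpha(t)m_{t+1}\big),\qquad \alpha(t)=\tilde\alpha(1+t)^{1-\kappa}.$$

When the recursion is stable, $T$ steps do the work of about $T^{2-\kappa}$ gradient steps. The smallest stable $\kappa$ therefore measures how much the method can gain.

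Two explanations of this value have been proposed. With independent samples and covariance eigenvalues $j^{-2\rho}$, sampling noise imposes $\kappa\ge1/(2\rho)$ (Ferbach et al., 2025). The *Hilberg hypothesis* of Ferbach et al. (2026) instead posits errors that persist from time $t$ to time $2t$ and have scale $t^{\beta-1}$. Asking that $\alpha(t)t^{\beta-1}$ stay bounded gives $\kappa\ge\beta$, with $\beta\approx0.88$ for language. Its authors describe this argument as speculative and hard to reconcile with the first.

We put both effects in one model. The sparse gradient oracle of Ferbach et al. (2026) has geometric gaps between nonzero gradients, and we make those gaps heavy-tailed. Under the assumptions of Sec. 2, we prove:

1. **Both predictions hold in expectation.** The expected loss has threshold $\max\{1/(2\rho),\beta\}$.
2. **Typical streams allow more acceleration.** On almost every arrival sequence, $\beta$ can be replaced by $\beta/(2-\beta)$. For $\beta=0.88$ and $\rho\ge0.64$, this raises the limiting gain from $T^{0.12}$ to $T^{3/14}\approx T^{0.21}$.
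3. **No smaller $\kappa$ works.** Below $\beta/(2-\beta)$ the loss diverges almost surely. This holds for every $\rho>1/2$, every fixed batch size and every $\tilde\alpha>0$.

**Related Work.** Accelerated SGD for least squares goes back to Jain et al. (2018) and Varre and Flammarion (2022). Yarotsky and Velikanov (2024) obtained the threshold $1/(2\rho)$ heuristically, and Ferbach et al. (2025) derived it for a simplified ODE model. That threshold and its mechanism are theirs; we need a discrete-time version that survives dependent arrivals. Yarotsky (2025) obtains further acceleration with infinite memory. Morwani et al. (2026) and Wang et al. (2026) study the effect of batch size, and Everett and Paquette (2026) analyze constant momentum under Bernoulli sparsity. These analyses use independent samples.

For dependent data, Beznosikov et al. (2023) obtain acceleration with bounds in terms of a finite mixing time. Chandak et al. (2026) give finite-time bounds for stochastic approximation with long-range dependent noise. The closest mechanism is that of Banman et al. (2022), who show that covariate shift can destabilize constant momentum through parametric resonance. We know of no earlier sharp acceleration threshold under long memory.

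Our upper bound adds a cross term, in the manner of hypocoercivity (Villani, 2009), to a Nesterov potential. Our almost-sure lower bound combines Furstenberg's (1963) use of area preservation with phase averaging for random oscillators (Arnold et al., 1986; Pastur and Figotin, 1992). Fractional-power growth rates under heavy-tailed disorder are known in localization theory (Bienaimé and Texier, 2008).

## 2 Set-up

**Data.** We use the power-law model of Ferbach et al. (2026) in infinite dimension, without its random projection. A sample $\phi$ has independent coordinates $\phi_j\sim N(0,\lambda_j)$ and label $\langle\phi,b\rangle$, where
$$\lambda_j=j^{-2\rho},\qquad \lambda_jb_j^2=j^{-1-2\rho r}.$$
The exponent $r$ measures how easy the target is. With $H=\operatorname{diag}(\lambda_j)$, the risk is $\|\theta-b\|_H^2=\sum_j\lambda_j(\theta_j-b_j)^2$.

**Bursty oracle.** The *active* times are $t_0=0$ and $t_{n+1}=t_n+\ell_n$. The gaps $\ell_n$ are i.i.d. positive integers, independent of the samples, with
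$$\Pr(\ell>s)\sim c_0s^{-a},\qquad a=2-\beta\in(1,2),\qquad c_0>0.$$
Their mean $\bar\ell$ is finite. At an active time,
$$g_t=\frac1B\sum_{i=1}^B\phi^i\langle\phi^i,\theta_t-b\rangle$$
for $B$ fresh samples. At all other times $g_t=0$, and Algorithm 1 keeps running.

This describes an expert, or a block of embeddings, whose topic comes and goes. Bursts of topical words are a known source of long-range correlation in text (Altmann et al., 2012).

**Systematic error.** Let $\varsigma(n)$ be the relative deviation of the number of active times in $[0,n)$ from $n/\bar\ell$. At fixed $\theta$, it is the relative error that remains in a gradient averaged over $n$ steps, even with infinite batches. Renewal theory (Feller, 1949) gives
$$\mathbb E\,\varsigma(n)^2\asymp n^{\beta-1},\qquad\text{while typically}\qquad\varsigma(n)^2\asymp n^{2/a-2}=n^{\frac{\beta}{2-\beta}-1}.\tag{1}$$
We use (1) only for interpretation.

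**Loss.** We measure the loss incurred on the stream during the last doubling of time:
$$R_n=\mathbb E\big[\|\theta_{t_n}-b\|_H^2\,\big|\,\ell_0,\ell_1,\dots\big],\qquad\mathscr L_T=\frac2T\sum_{n:\ T/2\le t_n<T}R_n.$$
Thus $\mathscr L_T$ is random through the arrival times only.

**Standing assumptions.** We fix
$$\rho>\tfrac12,\quad r,\beta,\kappa\in(0,1),\quad\delta\ge4,\quad\tilde\alpha>0,\quad B\ge1,\quad0<\gamma\le\frac1{100\operatorname{tr}H}.$$
The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on these parameters and on the gap law.

## 3 Locating the Damping Threshold

> **Theorem 1 (Typical streams).** Let $\kappa_{\rm as}=\max\{\frac1{2\rho},\frac{\beta}{2-\beta}\}$. Under the standing assumptions, almost surely, the following hold for all large $T$.
>
> (a) If $\kappa>\kappa_{\rm as}$, then $cT^{-r(2-\kappa)}\le\mathscr L_T\le T^{-r(2-\kappa)}(\log T)^2$.
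>
> (b) If $\kappa<\kappa_{\rm as}$, then $\mathscr L_T\ge\exp(T^c)$. If $\kappa<\frac\beta{2-\beta}$, then $\mathscr L_T\ge\exp\big(cT^{(\beta-(2-\beta)\kappa)/2}\big)$.

> **Theorem 2 (Expected loss).** Let $\kappa_{\rm mean}=\max\{\frac1{2\rho},\beta\}$. Under the standing assumptions, the following hold for all large $T$.
>
> (a) If $\kappa>\kappa_{\rm mean}$, then $\mathbb E\mathscr L_T\asymp T^{-r(2-\kappa)}$.
>
> (b) If $\kappa<\kappa_{\rm mean}$, then $\mathbb E\mathscr L_T\ge\exp(T^c)$. If $\kappa<\beta$, then $\mathbb E\mathscr L_T\ge\exp\big(cT^{(\beta-\kappa)/(1+\beta)}\big)$.

When $\beta>1/(2\rho)$, there are three regimes.

| Damping exponent | Almost every stream | Expected loss |
|---|---|---|
| $\kappa<\kappa_{\rm as}$ | Diverges | Diverges |
| $\kappa_{\rm as}<\kappa<\beta$ | Exponent $r(2-\kappa)$ | Diverges |
| $\beta<\kappa<1$ | Exponent $r(2-\kappa)$ | Exponent $r(2-\kappa)$ |

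The rest of this section gives intuition. The proofs are in the appendices.

### 3.1 Why Gaps Destabilize Momentum

Near time $T$, a coordinate with curvature $\mu=\gamma\lambda_j\asymp1/T$ behaves like an oscillator. It has frequency $\omega\asymp T^{-(1+\kappa)/2}$ and loses energy at rate $1/T$. During a gap of length $\ell$ it coasts with no restoring force, which shears its phase plane by about $\omega\ell$.

**Typical growth.** A shear of order one, applied at a uniform phase, increases the logarithm of the energy on average. Such shears need $\ell\gtrsim1/\omega$, so they occur at rate $\omega^a$. They beat friction when $T\omega^a\gg1$, that is, when $\kappa<\beta/(2-\beta)$.

**Expected growth.** A gap of length comparable to $T$ occurs with probability about $T^{\beta-1}$. It multiplies the energy by $(\omega T)^2=T^{1-\kappa}$. Such gaps dominate the expectation when $\kappa<\beta$, although a typical run never meets one.

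### 3.2 One Rule for Three Thresholds

By (1), both burst thresholds have the form
$$\alpha(t)\,\varsigma(t)^2\ll1,$$
with the mean or the typical value of $\varsigma^2$. The spectral threshold has the same form. By time $t$, gradient descent has resolved $t^{1/(2\rho)}$ directions from order $t$ samples, so its squared relative sampling error is $t^{1/(2\rho)-1}$.

In this model, then, damping must offset the *square* of the systematic error. If the scale $t^{\beta-1}$ in the Hilberg hypothesis is read as a mean square, Theorem 2 confirms the predicted constraint. One could instead match it to the typical amplitude $\varsigma(t)\asymp t^{\beta'-1}$, where $\beta'=1/a$. The burst constraint in Theorem 1 then reads $\kappa>2\beta'-1$, which doubles the predicted gain $1-\beta'$.

## 4 Hardening Dana Against Bursts

**Rescaling time does not help.** Dana-Star (Ferbach et al., 2026) rescales time by an estimate of the update frequency. Consider the idealized correction that replaces $\alpha(t)$ in Algorithm 1 by $\alpha(t/\bar\ell)$. Our proofs use only that $\alpha(t)>0$ and that $\alpha(t)=\text{const}\cdot t^{1-\kappa}(1+O(1/t))$. Both thresholds are therefore unchanged.

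**Pausing does help.** The instability comes from coasting, so lazy updates remove it.

**Corollary 3.** *Modify Algorithm 1 so that $\theta$, $m$ and the schedule's clock are frozen on inactive steps. Under the standing assumptions, if $\kappa>1/(2\rho)$, then almost surely $\mathscr L_T\lesssim T^{-r(2-\kappa)}$ for all large $T$, for every $\beta\in(0,1)$.*

**Conclusions & Limitations.** On bursty power-law least squares, the spectral and long-memory constraints combine by a maximum. The long-memory constraint is $\beta$ in expectation and $\beta/(2-\beta)$ almost surely.

Here $\beta$ is a correlation exponent of the gradient stream. We do not derive it from the entropy of language, and shuffling the stream would remove the dependence. The results concern Algorithm 1. They do not cover second-moment normalization, other schedule families, or $\kappa$ exactly at a threshold. The almost-sure statements are over arrival times, with the loss averaged over the Gaussian samples.

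## Appendix Overview

**Appendix A** rewrites Dana at its active times and proves the polynomial lower bounds in Theorems 1(a) and 2(a).

**Appendix B** proves the upper bounds in those statements, and Corollary 3.

**Appendix C** proves Theorems 1(b) and 2(b).

## A Dana at Active Times

Put $D=\delta+\kappa-2>2$ and define
$$w_t=\prod_{s=1}^t\frac s{s+\delta},\quad S_t=\sum_{s\ge t}\alpha(s)w_s,\quad\eta_t=1+\frac{\delta S_t}{(t+\delta)w_t},\quad\pi_t(\ell)=1-\frac{S_{t+\ell}}{S_t},\quad A_t=\frac{t\eta_t}{D\bar\ell}.$$

**Lemma A.1.** *Let $x_n=\theta_{t_n}-b$ and $z_0=x_0$. With $t=t_n$ and $\pi=\pi_t(\ell_n)$,*
$$y_n=x_n-\gamma g_t,\qquad z_{n+1}=z_n-\gamma\eta_tg_t,\qquad x_{n+1}=(1-\pi)y_n+\pi z_{n+1}.\tag{2}$$
*For large $t$, we have $\eta_t\asymp t^{1-\kappa}$, the sequence $\eta_t$ is nondecreasing, and $\eta_t/t$ is nonincreasing. Moreover,*
$$\frac1t\le\pi_t(\ell)\lesssim\min\Big\{1,\frac\ell t\Big\},\qquad\pi_t(\ell)=\frac{D\ell}t+O\Big(\frac{\ell^2}{t^2}\Big)\quad\text{for }\ell\le t.\tag{3}$$

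*Proof.* Set $z(0)=x_0$ and $z(t)=\theta_t-b-\gamma m_tS_t/w_{t-1}$ for $t\ge1$. This is the limiting error if no further gradient arrives. Algorithm 1 gives
$$z(t+1)=\theta_t-b-\gamma g_t-\gamma m_{t+1}S_t/w_t=z(t)-\gamma\eta_tg_t.$$
During a gap, both $z(s)$ and $m_s/w_{s-1}$ stay constant. With $z_n=z(t_n)$ and $t=t_n$, it follows that
$$y_n-z_{n+1}=\gamma m_{t+1}S_t/w_t,\qquad x_{n+1}-z_{n+1}=\gamma m_{t+1}S_{t+\ell_n}/w_t.$$
This proves (2).

Stirling's formula gives $\alpha(t)w_t=c\,t^{-D-1}(1+O(1/t))$, so $S_t=(c/D)t^{-D}(1+O(1/t))$. Hence $\eta_t\asymp t^{1-\kappa}$ and
$$S_{t+1}/S_t=1-\alpha(t)w_t/S_t=1-D/t+O(t^{-2}).$$
Multiplying these ratios gives (3). Finally,
$$\frac{\eta_{t+1}-1}{\eta_t-1}=\frac{t+\delta}{t+1}\cdot\frac{S_{t+1}}{S_t}=1+\frac{1-\kappa}t+O(t^{-2}),$$
which lies in $[1,1+1/t]$ for large $t$. This gives both monotonicity claims. ∎

**Sampling noise.** Write $\mu_j=\gamma\lambda_j\le1/2$. Coordinate $j$ of $\gamma g_{t_n}$ equals $\mu_jx_{n,j}+\zeta_{n,j}$, where $\zeta_{n,j}$ is centered given the gaps and the earlier samples. By the Gaussian fourth-moment formula, its conditional variance is $\gamma^2(\lambda_j\|x_n\|_H^2+\lambda_j^2x_{n,j}^2)/B$. Therefore
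$$\frac{\gamma\mu_j}B\|x_n\|_H^2\le\operatorname{Var}\zeta_{n,j}\le2\gamma\mu_j\|x_n\|_H^2.\tag{4}$$
The *noiseless recursion* is (2) for one coordinate, with $\zeta=0$.

**Lemma A.2.** *For large $T$, every gap sequence and every $t_n\le T$, we have $R_n\ge cT^{-r(2-\kappa)}$.*

*Proof.* The conditional mean of a coordinate follows the noiseless recursion. Normalize it by $x_0=z_0=1$. Since $\eta_t\ge1$, the quantity $\max\{|x_n-1|,|z_n-1|\}$ increases by at most $\mu\eta_{t_n}|x_n|$ in one step. If $\mu\sum_{t\le T}\eta_t\le1/3$, induction keeps it at most $1/2$.

This condition holds for all $j\ge CT^{(2-\kappa)/(2\rho)}$. By Jensen's inequality, each such coordinate contributes at least $j^{-1-2\rho r}/4$ to $R_n$. Summing proves the claim. ∎

Almost surely $t_n/n\to\bar\ell$, so $[T/2,T)$ eventually contains at least $T/(3\bar\ell)$ active times. Lemma A.2 thus gives the lower bounds in Theorems 1(a) and 2(a).

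## B Proofs of Stability

We allow the gap law to depend on the current time, so that we can truncate it.

**Proposition B.1.** *Let $\kappa>1/(2\rho)$. Suppose that the gaps are independent of the samples, and that the conditional law of the gap after an active time $t$ depends only on $t$. Write $\mathbb E_t$ for that law. Assume that $\mathbb E_t\ell^{2-\kappa}<\infty$ for every $t$, and that as $t\to\infty$,*
$$Q_t:=\mathbb E_t\big[(t+\ell)^{2-\kappa}\min\{1,\ell/t\}^2\big]\to0,\qquad\mathbb E_t\ell=\bar\ell+o\big(t^{-(1-\kappa)/2}\big).\tag{5}$$
*Then there is a constant $t_*$ such that*
$$\mathbb E\sum_{n:\ t_*\le t_n<T}\eta_{t_n}\|x_n\|_H^2\lesssim T^{(2-\kappa)(1-r)}.$$

*Proof.* Consider a step from a large active time $t$ to $t'=t+\ell$. Abbreviate $A=A_t$, $A'=A_{t'}$, $\eta=\eta_t$, $\eta'=\eta_{t'}$ and $\pi=\pi_t(\ell)$. All $o(\cdot)$ terms below are uniform over coordinates.

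**Step 1: gap moments.** Lemma A.1 gives $A\le A'\le A(1+\ell/t)^2$. For $\ell\le t$, (3) then yields
$$A'\pi(1-\pi)=\frac{AD\ell}t+O\Big(\frac{A\ell^2}{t^2}\Big),\qquad A'(1-\pi)^2\le A-(2D-2)\frac{A\ell}t+O\Big(\frac{A\ell^2}{t^2}\Big).$$
For $\ell>t$, each of $A$, $A'$ and $A\ell/t$ is $O((t+\ell)^{2-\kappa})$. The errors therefore have expectation $O(Q_t)$. Using $AD\bar\ell/t=\eta$, $D>2$ and (5), we obtain for large $t$
$$\mathbb E_t[A'\pi^2]=o(1),\qquad\mathbb E_t[A'\pi(1-\pi)]=\eta+o(\sqrt\eta),\qquad\mathbb E_t[A'(1-\pi)^2]\le A-\eta.\tag{6}$$

**Step 2: one noiseless coordinate.** Put $\chi=1/(4D\bar\ell)$, so that $\chi t\eta_t=A_t/4$. For a reference value $u$, define
$$\Psi_t(x,z)=\frac{z^2}{\eta_t}-2xz,\qquad U_t(x,z)=(z-u)^2+\mu A_tx^2+\chi\mu t\,\Psi_t(x,z).$$
Since $\Psi_t\ge-\eta_tx^2$, we have $U_t\ge0$.

The noiseless step is $y=(1-\mu)x$, $z'=z-\eta\mu x$ and $x'=(1-\pi)y+\pi z'$. We have
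$$(z'-u)^2-(z-u)^2\le-2\eta\mu x(z'-u),\qquad(A-\eta)(1-\mu)^2-A\le-\eta/2-\mu A.$$
By (6), the expected change in the first two terms of $U$ is therefore at most
$$\mu\Big[-(\eta/2+\mu A)x^2+2\eta xu+\big(2\eta\mu+o(\sqrt\eta)\big)|xz'|+o(1)z'^2\Big].\tag{7}$$

For the third term, direct expansion gives
$$\Psi_t(y,z')-\Psi_t(x,z)=(2\mu-\mu^2)\eta x^2,$$
$$t'\Psi_{t'}(x',z')-t\Psi_t(y,z')=\Big(\frac{t'}{\eta'}-\frac t\eta-2t'\pi\Big)z'^2-2\big(t'(1-\pi)-t\big)yz'.$$
The coefficient of $z'^2$ is at most $\ell/\eta-2$, and $|t'(1-\pi)-t|\lesssim\ell$. For large $t$, the expected change in the third term is thus at most
$$\mu\big[\tfrac12\mu Ax^2-\chi z'^2+C|xz'|\big].\tag{8}$$

Add (7) and (8). Since $\eta\to\infty$ and $\eta^2/A\to0$, the square of the coefficient of $|xz'|$ is $o(\eta+\mu A)$. The negative squares therefore absorb that term. Also $2\eta xu\le\eta x^2/8+8\eta u^2$ and $\eta+\mu A\ge4\chi\eta(1+\mu t)$. For large $t$ we conclude that
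$$\mathbb E_tU_{t'}(x',z')-U_t(x,z)\le-\chi\mu\eta(1+\mu t)x^2+8\mu\eta u^2.\tag{9}$$

**Step 3: sampling noise.** Noise shifts $(x',z')$ by $-\zeta\,(1-\pi+\pi\eta,\ \eta)$, where $\zeta$ is centered and conditionally independent of $\ell$. Since $U$ is quadratic, this adds to (9) at most $\operatorname{Var}\zeta$ times
$$\eta^2+\mu\,\mathbb E_t\big[A'(1-\pi+\pi\eta)^2\big]+\chi\mu\eta\,\mathbb E_tt'\ \le\ \eta^2+3\mu A.$$
The last inequality holds for large $t$, by (6) and $(p+q)^2\le2p^2+2q^2$.

Now let $u$ be a reference vector, and define
$$V_n=\sum_j\frac{U^{(j)}_{t_n}(x_{n,j},z_{n,j})}{1+\mu_jt_n},$$
where $U^{(j)}$ uses $\mu_j$ and $u_j$. The numerators are nonnegative and the denominators increase with time. By (4) and (9), the conditional drift of $V_n$ is at most
$$-\chi\gamma\eta\|x_n\|_H^2+8\gamma\eta\|u\|_H^2+2\gamma\|x_n\|_H^2\sum_j\frac{\mu_j(\eta^2+3\mu_jA)}{1+\mu_jt}.$$
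The last sum is at most
$$C\eta^2t^{1/(2\rho)-1}+12\chi\eta\gamma\operatorname{tr}H.$$
Its first term is $o(\eta)$ because $\kappa>1/(2\rho)$, and its second is at most $\chi\eta/8$. Hence there is a $t_*$ such that, whenever $t_n\ge t_*$,
$$\mathbb E[V_{n+1}\mid\text{past}]-V_n\le-\tfrac12\chi\gamma\eta_{t_n}\|x_n\|_H^2+8\gamma\eta_{t_n}\|u\|_H^2.\tag{10}$$

**Step 4: initial steps and summation.** Let $N_n=\|z_n-u\|_2^2+\|x_n\|_H^2+\|u\|_H^2$. Then $V_n\lesssim(1+t_n)^{2-\kappa}N_n$.

While $t_n<t_*$, the weight $\eta_{t_n}$ is bounded and $\mathbb E[\|g_{t_n}\|_2^2\mid\text{past}]\lesssim\|x_n\|_H^2$. Whatever the gap, $\|x_{n+1}\|_H\le\max\{\|y_n\|_H,\|z_{n+1}\|_H\}$. Independence and $\mathbb E_t\ell^{2-\kappa}<\infty$ then give
$$\mathbb E\big[(1+t_{n+1})^{2-\kappa}N_{n+1}\mid\text{past}\big]\lesssim N_n.$$
There are at most $t_*$ such steps, so $\mathbb EV_\tau\lesssim N_0$ at the first index $\tau$ with $t_\tau\ge t_*$. Summing (10) until time $T$ bounds the quantity in the proposition by
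$$C\big(\|x_0-u\|_2^2+\|x_0\|_H^2+T^{2-\kappa}\|u\|_H^2\big).$$
Take $u_j=x_{0,j}\mathbf 1\{j>J\}$ with $J=T^{(2-\kappa)/(2\rho)}$. Then $\|x_0-u\|_2^2\asymp J^{2\rho(1-r)}$ and $\|u\|_H^2\asymp J^{-2\rho r}$, which proves the proposition. ∎

**Proof of Theorem 2(a).** For the original gap law and $\kappa>\beta$,
$$Q_t\lesssim t^{-\kappa}\,\mathbb E[\ell^2;\ell\le t]+\mathbb E[\ell^{2-\kappa};\ell>t]\lesssim t^{\beta-\kappa}\to0.$$
Apply Proposition B.1, and use $\eta_t\asymp T^{1-\kappa}$ on $[T/2,T)$. ∎

**Proof of Theorem 1(a).** Since $\kappa>\beta/a$, we can choose $\nu$ with $1/a<\nu<\min\{1,\kappa/\beta\}$. For $K\ge1$, cap the gap after time $t$ at $\lceil K(1+t)^\nu\rceil$. The capped process has
$$Q_t\lesssim t^{\nu\beta-\kappa}\to0,\qquad|\mathbb E_t\ell-\bar\ell|\lesssim t^{-\nu(1-\beta)}.$$
Moreover $\nu(1-\beta)>(1-\beta)/(2-\beta)>(1-\kappa)/2$, so (5) holds.

For the capped process, $M(T)=\sum_{t_*\le t_n<T}\eta_{t_n}R_n$ is nondecreasing in $T$ and has mean $O(T^{(2-\kappa)(1-r)})$. Markov's inequality at $T=2^k$ and Borel–Cantelli give, almost surely,
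$$M(T)=O\big(T^{(2-\kappa)(1-r)}(\log T)^{3/2}\big).$$
Since $\mathscr L_T\lesssim M(T)/T^{2-\kappa}$, the claimed bound holds for the capped process.

Because $t_n\ge n$, the capped and original processes differ with probability at most
$$\sum_{n\ge0}\Pr\big(\ell>K(1+n)^\nu\big)\lesssim K^{-a}.$$
Letting $K\to\infty$ finishes the proof. ∎

**Proof of Corollary 3.** Indexed by its active steps, the frozen algorithm is Algorithm 1 with all gaps equal to one. Proposition B.1, applied with mean gap one, gives $\sum_{t_*\le n<T}\eta_nR_n\lesssim T^{(2-\kappa)(1-r)}$. Almost surely, the indices that contribute to $\mathscr L_T$ eventually lie in $[T/(3\bar\ell),T)$, where $\eta_n\asymp T^{1-\kappa}$. ∎

## C Proofs of Divergence

### C.1 Reduction to a Sheared Oscillator

We work at times in $[T/2,T]$, on coordinates with $1/T\lesssim\mu=o(1)$. Put
$$\omega=\sqrt{\mu T^{-\kappa}},\qquad\omega_t=\eta_t\sqrt{\mu/A_t}\asymp\omega.$$
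In the variables $v=(X,Z)=(\sqrt{\mu A_t}\,x,\ z)$, the noiseless recursion becomes
$$Z'=Z-\omega_tX,\qquad X'=dX+hZ',\tag{11}$$
where $d=(1-\mu)(1-\pi)\sqrt{A_{t+\ell}/A_t}$ and $h=\pi\sqrt{\mu A_{t+\ell}}$. This map is invertible.

We will use cutoffs $L$ with $1/\omega\lesssim L=o(T)$. For $\ell\le L$, Lemma A.1 gives
$$d=1+O(\mu+\ell/T),\qquad h=\frac{\omega_t\ell}{\bar\ell}\big(1+O(\ell/T)\big),\qquad\omega_{t+\ell}=\omega_t\big(1+O(\ell/T)\big).\tag{12}$$
In particular $h\gtrsim\omega$. Let $\mathbb E_L$ denote expectation over one gap, conditioned on $\ell\le L$. Integrating the tail of $\ell$ gives
$$\mathbb E_Lh=\omega_t+O(\omega L^{\beta-1}),\quad\frac{\mathbb E_L[h\ell]}T\lesssim\omega L^{\beta-1},\quad\mathbb E_Lh^2\asymp\omega^2L^\beta,\quad\mathbb E_L\min\{h,h^2\}\lesssim\omega^a.\tag{13}$$
We also record two identities that follow from (11):
$$X'Z'-XZ=hZ'^2-\omega_tX^2+(d-1)XZ',\tag{14}$$
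$$|v'|^2-|v|^2=h^2Z'^2+2(dh-\omega_t)XZ'+(d^2-1-\omega_t^2)X^2.\tag{15}$$

For coordinate $j$, start the noiseless recursion from the impulse $(y_k,z_{k+1})=(1,\eta_{t_k})$. Let $v_n^{j,k}=(X_n^{j,k},Z_n^{j,k})$, for $n>k$, be the resulting solution of (11), rescaled so that $|v_{k+1}^{j,k}|=1$. It is determined by $\ell_0,\dots,\ell_{n-1}$.

**Lemma C.1.** *For $t_n<T$,*
$$R_n\ge c\sum_{k<n:\ t_k\ge T/2}\ \sum_j\mu_jT^{-\kappa}\big(X_n^{j,k}\big)^2R_k.\tag{16}$$
*If $k<n$, $t_k\ge T/2$, $t_{n+1}<T$ and $\ell_n\le L$, then for any coordinate as above,*
$$\mathscr L_T\ge T^{-C}|v_n^{j,k}|^2.\tag{17}$$

*Proof.* Condition on the gaps. By linearity,
$$x_{n,j}=\mathbb E[x_{n,j}\mid\text{gaps}]-\sum_{k<n}G_j(n,k)\zeta_{k,j},$$
where $G_j(n,k)$ is the $x$-component of the unscaled impulse response. The noise terms are orthogonal, so (4) gives
$$R_n\ge\frac1B\sum_{k<n}\sum_j\mu_j^2G_j(n,k)^2R_k.$$
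Before rescaling, $|v_{k+1}|\ge\eta_{t_k}$. Hence $\mu_j^2G_j(n,k)^2\ge\mu_j(\eta_{t_k}^2/A_{t_n})(X_n^{j,k})^2$, which proves (16).

By (11) and $h\gtrsim\omega$, we have $|v_n|\lesssim(|X_n|+|X_{n+1}|)/\omega$. Combining this with Lemma A.2 and with (16) at $n$ and $n+1$ gives (17). ∎

Let $\mathcal A=Z\partial_X-X\partial_Z$ be the generator of rotations, and define
$$\Delta f(v,h)=f(X+hZ,Z)-f(v)-hZ\,\partial_Xf(v).$$

**Lemma C.2.** *Let $f$ be a fixed smooth function on $\mathbb R^2\setminus\{0\}$, positively homogeneous of degree $p$. Assume that $p=-1$ or that $L\asymp1/\omega$. For $|v|=1$ and $\ell\le L$, put $\tilde v=(dX,Z')$. Then $|\Delta f(\tilde v,h)|\lesssim\min\{h,h^2\}$, and*
$$\mathbb E_Lf(v')=f(v)+\omega_t\mathcal Af(v)+\mathbb E_L\Delta f(\tilde v,h)+O\big(\omega^2+\mu+\omega L^{\beta-1}\big).$$

*Proof.* By (12), $\tilde v=v-(0,\omega_tX)+O(\mu+\ell/T)=v+o(1)$. A shear by $h$ changes norms by a factor of at most $1+h$ in either direction. For bounded $h$, Taylor's theorem therefore gives $\Delta f=O(h^2)$. For $h\ge1$ and $p=-1$, the same norm bound gives $\Delta f=O(h)$.

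Write $f(v')=f(\tilde v)+hZ'\partial_Xf(\tilde v)+\Delta f(\tilde v,h)$. The first two terms satisfy
$$f(\tilde v)=f(v)-\omega_tX\partial_Zf(v)+O(\omega^2+\mu+\ell/T),$$
$$hZ'\partial_Xf(\tilde v)=hZ\partial_Xf(v)+O\big(h(\omega+\mu+\ell/T)\big).$$
Take expectations, using (13) and $1/T\lesssim\mu$. ∎

### C.2 Almost-sure Divergence for $\kappa<\beta/(2-\beta)$

Choose a coordinate with $\mu\asymp1/T$, and set $L=T^\nu$ with $1/a<\nu<1$. The assumption on $\kappa$ says that $(1+\kappa)/2<1/a$. Hence
$$\omega L\to\infty,\qquad T\omega^a\asymp T^{(\beta-(2-\beta)\kappa)/2}\to\infty.$$
The remainder in Lemma C.2 is therefore $o(\omega^a)$.

**The limiting effect of shears.** Let $f_0(v)=1/|v|$, so that $\mathcal Af_0=0$. We claim that, uniformly in $t\in[T/2,T]$ and $|v|=1$,
$$\omega_t^{-a}\,\mathbb E_L\Delta f_0(\tilde v,h)\longrightarrow F(v):=ac_0\bar\ell^{-a}\int_0^\infty\Delta f_0(v,s)\,s^{-1-a}\,ds.$$
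By (12) and $\omega L\to\infty$, for each $s>0$,
$$\omega_t^{-a}\Pr(h>s\mid\ell\le L)\to c_0(\bar\ell s)^{-a}.$$
Uniform continuity of $\Delta f_0$ then gives convergence of the part with $h\in[1/K,K]$. By the bound $\min\{h,h^2\}$, the remaining part of either side is $O(K^{a-2}+K^{1-a})$. Letting $K\to\infty$ proves the claim, and also shows that $F$ is continuous.

**Its circle average is negative.** The function $Z\partial_Xf_0=-XZ$ has average zero on the unit circle. A shear $M$ preserves area, so the ellipse $\{|Mv|\le1\}$ has the same area as the unit disc. In polar coordinates, this says that $|Mv|^{-2}$ has average one.

For a nontrivial shear, $|Mv|$ is not constant on the circle. By Cauchy–Schwarz, $|Mv|^{-1}$ then has average strictly below one. Thus $\Delta f_0(\cdot,s)$ has negative average for every $s>0$. By Fubini, $F$ has average $-4c_1$ for some $c_1>0$.

**Removing the phase dependence.** Choose a mean-zero trigonometric polynomial $F_1$ with $|F+4c_1-F_1|\le c_1$. Integrating it in the angle gives a smooth function $f_1$, homogeneous of degree $-1$, with $\mathcal Af_1=-F_1$ on the unit circle. Set
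$$f^{(t)}=f_0+\omega_t^{a-1}f_1=(1+o(1))f_0.$$
Applying Lemma C.2 to $f_0$ and $f_1$ gives, for $|v|=1$,
$$\mathbb E_Lf^{(t)}(v')=f^{(t)}(v)+\omega_t^a\big(F(v)-F_1(v)+o(1)\big)\le f^{(t)}(v)-2c_1\omega_t^a.$$
Replacing $f^{(t)}(v')$ by $f^{(t+\ell)}(v')$ costs at most $C\omega^{a-1}\mathbb E_L[(1+h)\ell/T]=o(\omega^a)$. By homogeneity, for all $v\ne0$,
$$\mathbb E\big[f^{(t+\ell)}(v');\ \ell\le L\big]\le(1-c\omega^a)f^{(t)}(v).\tag{18}$$

**Iteration.** Put $k=\lceil0.6T/\bar\ell\rceil$ and $N=\lfloor0.9T/\bar\ell\rfloor$. Let $\mathcal G_T$ be the event that $t_k\ge T/2$, $t_{N+1}<T$ and $\ell_k,\dots,\ell_N\le L$. Almost surely $\mathcal G_T$ holds for all large $T$, by the strong law and because $\sum_n\Pr(\ell>n^\nu)<\infty$.

Iterating (18) gives
$$\mathbb E\big[|v_N^{j,k}|^{-1};\ \mathcal G_T\big]\le C\exp(-cT\omega^a).$$
By Markov's inequality and Borel–Cantelli, almost surely $|v_N^{j,k}|\ge\exp(cT\omega^a/2)$ for all large $T$. Now (17) proves the second statement of Theorem 1(b). ∎

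### C.3 Almost-sure Divergence for $\beta/(2-\beta)\le\kappa<1/(2\rho)$

Fix $\varepsilon>0$ with $(1-\varepsilon)/(2\rho)>\kappa$, and let $n_0=\lfloor T^{1-\varepsilon}\rfloor$. Consider the coordinates with $\mu_j\in[1/n_0,2/n_0]$. There are $\asymp n_0^{1/(2\rho)}$ of them.

Put $L=T^{(1+\kappa-\varepsilon)/2}$, so that $L\asymp1/\omega$ for all these coordinates. Since $(1+\kappa)a/2\ge1$,
$$n_0\omega^a\lesssim T^{-\varepsilon\beta/2}.\tag{19}$$

**Impulses keep their size.** For fixed real $p$, Lemma C.2, (13) and (19) give
$$\mathbb E_L|v'|^p\le(1+C_p/n_0)|v|^p.$$
Call an index range $[k,n]$ *clean* if $t_k\ge T/2$, $t_n<T$ and $\ell_k,\dots,\ell_{n-1}\le L$.

Fix $\varepsilon'>0$. Apply Markov's inequality with $p=\pm6/\varepsilon'$, and take a union bound over the $O(T^3)$ triples $(j,k,n)$. By Borel–Cantelli, almost surely for all large $T$,
$$T^{-\varepsilon'}\le|v_n^{j,k}|\le T^{\varepsilon'}$$
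for all our coordinates and all clean ranges with $k<n\le k+n_0$.

**Their total feedback is large.** Sum (14) along a clean range $[k,k+n_0]$. There $\sum|d-1|\lesssim1$ and $h\gtrsim\omega$, so
$$n_0T^{-2\varepsilon'}\le\sum_{n=k+1}^{k+n_0}|v_n^{j,k}|^2\lesssim\sum_{n=k+1}^{k+n_0}\big(X_n^{j,k}\big)^2+\frac{T^{2\varepsilon'}}\omega.$$
Since $\omega n_0\asymp T^{(1-\varepsilon-\kappa)/2}$, the last term is negligible when $\varepsilon'$ is small.

Now sum (16) over $k<n\le k+n_0$. The coefficient of $R_k$ is at least
$$c\,n_0^{1/(2\rho)}\,T^{-\kappa-2\varepsilon'}.$$
For small $\varepsilon'$ this tends to infinity, so eventually it exceeds $2$.

**A long clean range exists.** Put $M=\lfloor T^{\varepsilon\beta/4}\rfloor$. Divide the indices between $0.6T/\bar\ell$ and $0.9T/\bar\ell$ into disjoint blocks of length $Mn_0$. There are $\gtrsim T^{\varepsilon(1-\beta/4)}$ blocks, and their gaps are independent.

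By (19), each block contains a gap longer than $L$ with probability $o(1)$. By Borel–Cantelli and the strong law, almost surely some block is clean for every large $T$.

Let $P_i$ be the sum of $R_n$ over the first $in_0$ indices of that block. The feedback bound gives $P_{i+1}\ge2P_i$ for $1\le i<M$. With Lemma A.2, this yields $\mathscr L_T\ge2^{M-1}T^{-C}$.

Together with Sec. C.2, this proves Theorem 1(b). Since the bound holds with probability tending to one, it also proves the first statement of Theorem 2(b) when $\kappa<1/(2\rho)$. ∎

### C.4 Divergence in Expectation for $\kappa<\beta$

Choose a coordinate with $\mu\asymp1/T$, and set $L=T^{(1+\kappa)/(1+\beta)}$. Then
$$L=o(T),\qquad\omega^2L^{1+\beta}\asymp1,\qquad\omega L\to\infty.$$
By (13), $\mathbb E_Lh^2\asymp1/L$. Each of $\omega^2$, $1/T$ and $\omega L^{\beta-1}$ is $o(1/L)$. Identities (14) and (15) therefore give
$$\mathbb E_L|v'|^2=|v|^2+(\mathbb E_Lh^2)Z^2+o(1/L)|v|^2,$$
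$$\mathbb E_L[X'Z']=XZ+\omega_t(Z^2-X^2)+o(\omega)|v|^2.$$

Define
$$W(v)=|v|^2-\frac{c_2}{\omega L}XZ=(1+o(1))|v|^2.$$
For a small fixed $c_2>0$, the two expansions imply $\mathbb E_LW(v')\ge(1+c_3/L)W(v)$ for some $c_3>0$.

Long gaps also use up time, and we account for this by discounting. We have
$$\mathbb E_L[\ell\,W(v')]\lesssim(1+\omega^2L^{1+\beta})W(v)\lesssim W(v),\qquad\Pr(\ell>L)=o(1/L).$$
Using $e^{-s}\ge1-s$, for a small fixed $c_4>0$ and all large $T$,
$$\mathbb E\big[e^{-c_4\ell/L}W(v');\ \ell\le L\big]\ge W(v).\tag{20}$$

Let $k=\lceil0.6T/\bar\ell\rceil$. With probability tending to one, $t_k\ge T/2$ and $t_{k+1}\le0.7T$. Condition on any such values of $\ell_0,\dots,\ell_k$. Let $\tau$ be the first index with $t_\tau\ge0.9T$, which is a bounded stopping time. By (20),
$$e^{-c_4t_n/L}\,W(v_n^{j,k})\,\mathbf 1\{\ell_{k+1},\dots,\ell_{n-1}\le L\}$$
is a submartingale from index $k+1$ up to $\tau$. Optional stopping gives
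$$\mathbb E\big[W(v_\tau^{j,k});\ \ell_{k+1},\dots,\ell_{\tau-1}\le L\big]\ge\tfrac12\exp(0.2\,c_4T/L).$$

Independently, $\ell_\tau\le L$ with probability at least $1/2$. In that case $t_{\tau+1}\le0.9T+2L<T$, so (17) applies. Hence
$$\mathbb E\mathscr L_T\ge\exp(cT/L)=\exp\big(cT^{(\beta-\kappa)/(1+\beta)}\big),$$
which completes the proof of Theorem 2(b). ∎
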